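# Distributed Riemannian Optimization with Unbounded Curvature: Global Agreement and Centralized Rates on Quotient Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for Riemannian diffusion adaptation require bounded curvature and iterates that stay in a small convex set. These requirements fail for low-rank matrices and other models defined up to a symmetry. We remove them on every quotient of a Euclidean space by a compact orthogonal group. We show that the consensus bias is gradient dominated at every configuration, so that every connected network reaches agreement linearly from every initialization. The rate is governed by the commute time of the network, which cannot be replaced by the inverse spectral gap. For low-rank matrices with the Bures–Wasserstein geometry, the rate is independent of dimension, rank and conditioning. For geodesically non-convex costs, we then prove convergence to first-order stationarity, with no residual as the step size $\mu$ tends to zero. To first order in $\mu$, the steady-state bound is $\mu L\sigma^2/(2K)$, that of centralized stochastic gradient descent using the data of all $K$ agents. This holds even when the iterates stay near points of infinite curvature.

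## I. Introduction

Consider $K$ agents that communicate over a graph in order to solve

$$\min_{w\in\mathcal M} J(w)\triangleq\frac1K\sum_{k=1}^K J_k(w),\qquad J_k(w)=\mathbb E\,Q(w;x_k). \tag{1}$$

Agent $k$ sees only its own stream of data $x_k$, and the costs may be geodesically non-convex (g-non-convex). In many applications, a point of $\mathcal M$ is a parameter vector defined up to a symmetry. The factors of a low-rank matrix can be rotated, and the components of a mixture or the hidden units of a neural network can be permuted. Then $\mathcal M$ is a quotient space, and intrinsic averaging means aligning the neighbors' parameters before averaging them.

Wang, Borsoi, Richard and Sayed [1] analyzed Riemannian diffusion adaptation for (1). They assume that the curvature is bounded and that all iterates stay in a convex set smaller than the injectivity radius. Yet one of their two applications is low-rank matrix completion, where the curvature is unbounded and the injectivity radius is zero. The singular region cannot simply be excluded, since it contains the solution whenever the rank is overestimated. This paper asks whether the algorithm works on such spaces, and whether cooperation keeps its benefit there.

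### A. Related work

In Euclidean space, diffusion [3] and related methods reach agreement from any initialization and attain a linear speedup in $K$ [4]. On manifolds, the consensus theory of [5] is local. On a compact manifold, agreement cannot hold from every initialization: a long ring of agents spaced evenly along a closed geodesic never moves. Such states can even be stable [6].

Riemannian diffusion was analyzed for g-convex costs in [2], [7]. The non-convex bound of [1] has a residual that does not vanish with the step sizes. Nguyen and Uribe [8] obtained an exact $\mathcal O(T^{-1/2})$ rate using Fréchet means, and [9] gives an exact tracking method for g-convex costs. All of these work in a convex domain of bounded curvature. The curvature-independent bounds of [10] concern Hadamard manifolds and horospherically convex costs. Table I summarizes the comparison.

**Table I. Guarantees for intrinsic decentralized methods.**

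| | Curvature | Iterates | Costs | Result |
|---|---|---|---|---|
| [2], [7], [9] | bounded | in a convex set | g-convex | optimality gap or regret |
| [10] | nonpositive | in a Hadamard manifold | horospherically convex | regret |
| [1] | bounded | in a convex set | g-non-convex | non-vanishing residual |
| [8] | bounded | in a convex set | g-non-convex | $\mathcal O(T^{-1/2})$ |
| **This work** | **unbounded** | **anywhere in a Euclidean quotient** | **g-non-convex** | $\mathcal O((KT)^{-1/2})$ as $T\to\infty$ |

Consensus in Wasserstein spaces is closely related. It is studied on the real line in [11], and asymptotic convergence in higher dimension is proved in [12], [13]. The dimension-free rates of [14] for Bures–Wasserstein barycenters are centralized and depend on conditioning. Alignment before averaging is also used in server-based federated learning [15], [16]. We know of no earlier linear agreement rate on these spaces, outside the flat cases, that holds uniformly over all initializations.

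### B. Contributions

First, we prove a global gradient domination inequality for the consensus bias on every Euclidean quotient (Theorem 1). For low-rank matrices its constant is absolute. Linear agreement from every initialization follows (Theorem 2).

Second, we prove an explicit stationarity bound with no residual (Theorem 3). We then show that, to first order in the step size, neither the geometry nor the graph affects the steady-state bound (Theorem 4).

Third, we give examples showing that the agreement rate has the correct order on complete graphs and rings, and that no guarantee can be uniform over all groups.

Section II recalls the geometry, and Section III states the algorithm and assumptions. Sections IV and V treat agreement and convergence. Section VI gives applications, Section VII gives the examples, and Section VIII concludes. Proofs are in the appendices.

## II. Background

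Let $\Gamma$ be a closed subgroup of $O(p)$, possibly finite. Its Lie algebra $\mathfrak g$ consists of skew-symmetric matrices and carries the operator norm. All other norms are Euclidean or Frobenius unless marked. The *quotient* $\mathcal M=\mathbb R^p/\Gamma$ has the distance

$$d(x,y)=\min_{g\in\Gamma}\|x-gy\|.$$

A minimizer $g$ is said to *align* $y$ to $x$. A vector is *horizontal* at $x$ if it is orthogonal to $\mathfrak gx$. By first-order optimality, $gy-x$ is horizontal at $x$ whenever $g$ aligns $y$ to $x$.

We write $\Gamma_x$ for the stabilizer of $x$, and $V^\Gamma$ for the fixed vectors of an invariant subspace $V$. If $f$ is invariant and differentiable, then $\nabla f(gx)=g\nabla f(x)$, and $\nabla f(x)$ is horizontal at $x$ and fixed by $\Gamma_x$.

An open dense subset of $\mathcal M$ is a Riemannian manifold, on which

$$\exp_x(v)=x+v,\qquad \exp_x^{-1}(y)=gy-x, \tag{2}$$

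for horizontal $v$ and aligning $g$. These formulas make sense everywhere, and we use them on all of $\mathcal M$.

The main example is the *low-rank quotient*, where $O(r)$ acts on $X\in\mathbb R^{m\times r}$ from the right. It is the space of positive semidefinite matrices $XX^T$ of rank at most $r$, with the Bures–Wasserstein distance [17], [19]:

$$d^2(X,Y)=\|X\|^2+\|Y\|^2-2\|X^TY\|_*. \tag{3}$$

Here $\|\cdot\|_*$ is the nuclear norm. The injectivity radius at a full-rank $X$ is its smallest singular value [17], and the curvature is unbounded for $2\le r\le m$ [18].

## III. The algorithm and assumptions

### A. Riemannian diffusion adaptation

Substituting (2) into the algorithm of [1], [2] gives, for $t\ge0$,

$$\boxed{\begin{aligned} w_{k,t}&=\phi_{k,t}+\alpha\sum_{\ell=1}^Kc_{\ell k}\,(g_{k\ell,t}\,\phi_{\ell,t}-\phi_{k,t}),\\ \phi_{k,t+1}&=w_{k,t}-\mu\,\widehat{\nabla J}_k(w_{k,t}),\end{aligned}} \tag{4}$$

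where $g_{k\ell,t}$ aligns $\phi_{\ell,t}$ to $\phi_{k,t}$. Ties may be broken in any measurable way with $g_{\ell k,t}=g_{k\ell,t}^{-1}$. We start with the combination step, from arbitrary deterministic points $\phi_{k,0}$. Throughout, $\alpha\in(0,1)$ and $\beta\triangleq\alpha(1-\alpha)$.

With the doubly stochastic weights $[\tilde c_{\ell k}]=(1-\alpha)I+\alpha C$, the combination step reads $w_{k,t}=\sum_\ell\tilde c_{\ell k}\,g_{k\ell,t}\phi_{\ell,t}$.

### B. Modeling conditions

**Assumption 1 (Graph).** There are $K\ge2$ agents. The matrix $C=[c_{\ell k}]$ is nonnegative, symmetric and doubly stochastic, and its graph is connected.

For $u\in\mathbb R^K$, put $[u]^2=\sum_{k<\ell}c_{\ell k}(u_k-u_\ell)^2$. Let $R$ be the smallest constant such that

$$(u_k-u_\ell)^2\le R\,[u]^2\quad\text{for all }u,k,\ell, \tag{5}$$

and let $H\triangleq KR$. Thus $R\ge1$ is the largest effective resistance, and $H$ is the largest *commute time* of the random walk with transition matrix $C$ [21]. If $\lambda$ is the second largest eigenvalue of $C$, then $H\le 2K/(1-\lambda)$.

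**Assumption 2 (Smoothness).** Each $J_k$ is a $\Gamma$-invariant function on $\mathbb R^p$ whose gradient is $L$-Lipschitz and bounded in norm by $G$. Moreover, $J^*\triangleq\inf J>-\infty$.

**Assumption 3 (Gradient noise).** Let $\mathbb E_t$ denote expectation given the iterates and alignments up to time $t$. The vector $\widehat{\nabla J}_k(w_{k,t})$ is horizontal at $w_{k,t}$ and has norm at most $G$. The noises $s_k=\widehat{\nabla J}_k(w_{k,t})-\nabla J_k(w_{k,t})$ satisfy

$$\mathbb E_ts_k=0,\qquad \mathbb E_t\|s_k\|^2\le\sigma^2,\qquad \mathbb E_t\,s_ks_\ell^T=0\quad(k\ne\ell).$$

Horizontality is automatic when $\widehat{\nabla J}_k$ is the gradient of an invariant loss $Q$. Bounded stochastic gradients are also assumed in [8], and Section VI verifies the bounds for two applications. Nothing is assumed about curvature or about the location of the iterates.

## IV. Network agreement

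**Definition 1 (Consensus bias and Fréchet variance).** For $\phi=(\phi_1,\dots,\phi_K)$, let

$$P(\phi)\triangleq\sum_{k<\ell}c_{\ell k}\,d^2(\phi_k,\phi_\ell),\qquad V_F(\phi)\triangleq\min_z\sum_kd^2(\phi_k,z).$$

This $P$ is half of the consensus bias in [1].

**Lemma 1.** *Under Assumption 1, $d^2(\phi_k,\phi_\ell)\le RP(\phi)$ for all $k,\ell$. Hence $V_F(\phi)\le HP(\phi)$.*

*Proof.* Apply (5) to $u_i=d(\phi_i,\phi_\ell)$, which satisfies $[u]^2\le P(\phi)$. ∎

Given alignments $g_{k\ell}=g_{\ell k}^{-1}$ for $\phi$, define the connection Laplacian [20] by $(\mathcal L\psi)_k=\sum_\ell c_{\ell k}(\psi_k-g_{k\ell}\psi_\ell)$, with $g_{kk}=I$. Summation by parts gives

$$\langle\mathcal L\psi,\psi'\rangle=\sum_{k<\ell}c_{\ell k}\langle\psi_k-g_{k\ell}\psi_\ell,\ \psi'_k-g_{k\ell}\psi'_\ell\rangle. \tag{6}$$

Therefore $0\preceq\mathcal L\preceq2I$, and $P(\psi)\le\langle\mathcal L\psi,\psi\rangle$ with equality at $\psi=\phi$. The combination step is $w=\phi-\alpha\mathcal L\phi$, and $2\mathcal L\phi$ is the gradient of $P$ wherever that gradient exists.

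### A. Regular points at every scale

**Definition 2 (Regular point).** A point $y$ is *$\rho$-regular* if every $g\in\Gamma$ with $\|gy-y\|\le\rho$ can be written as $g=e^\xi h$, with $h\in\Gamma_y$, $\xi\in\mathfrak g$ and $\|\xi\|\le\|gy-y\|/\rho$.

Informally, at scales much smaller than $\rho$, the quotient near $y$ looks like a linear quotient by $\Gamma_y$. A singular point can be regular in this sense. For instance, the origin is $\rho$-regular for every $\rho$.

**Lemma 2.** *Let $V$ be an invariant subspace and let $z_n\in V$. After passing to a subsequence and moving each $z_n$ within its orbit, there are points $y_n\in V$ with a common stabilizer $\Gamma'$ such that $\|z_n-y_n\|$ is bounded and $y_n$ is $\rho_n$-regular with $\rho_n\to\infty$.*

*Proof.* See Appendix A. ∎

The proof iterates the classical slice construction [22]. Related choices of scale appear in the study of bi-Lipschitz embeddings of orbifolds [23]. The next lemma shows that alignments near a regular point almost fix that point.

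**Lemma 3.** *Let $y$ be $\rho$-regular, let $\Pi$ be the orthogonal projector onto $\mathfrak gy$, and let $\|u\|,\|u'\|\le D\le\rho/20$.*

*(i) If $g$ aligns $y+u'$ to $y+u$, then*

$$\|gy-y\|\le2\Big(\|\Pi u\|+\|\Pi u'\|+\frac D\rho\,d(y+u,y+u')\Big).$$

*(ii) If $v$ is horizontal at $y+u$, then $\|\Pi v\|\le(D/\rho)\|v\|$.*

*Proof.* See Appendix B. ∎

### B. The consensus bias is globally gradient dominated

**Theorem 1.** *(i) For every closed subgroup $\Gamma\subseteq O(p)$ there is a constant $\kappa\ge1$, depending only on $\Gamma$, such that*

$$P(\phi)\le\kappa H\,\|\mathcal L\phi\|^2 \tag{7}$$

*for every network satisfying Assumption 1, every configuration $\phi$, and every choice of alignments.*

*(ii) On the low-rank quotient, (7) holds with $\kappa=400$ for all $m$ and $r$.*

*Proof.* See Appendices C and D. ∎

Thus $P$ has no critical point outside consensus, although it is in general neither smooth nor g-convex. For part (i), we contract the configuration toward a regular point. Part (ii) needs a different argument to avoid any dependence on the dimensions. We use a harmonic frame of $\mathcal L$ to separate the directions that are nearly preserved by transport around the cycles of the graph from those that are not.

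### C. Agreement from every initialization

Define

$$\varepsilon\triangleq\frac{\beta}{\kappa H}.$$

**Theorem 2.** *Under Assumptions 1 and 3, for every $\mu\ge0$ and along every sample path,*

$$P(w_t)\le P(\phi_t),\qquad P(\phi_{t+1})\le(1-\varepsilon)P(\phi_t)+\mu^2KG^2/\beta. \tag{8}$$

*Consequently,*

$$\frac1KV_F(w_t)\le\max_{k,\ell}d^2(w_{k,t},w_{\ell,t})\le(1-\varepsilon)^tRP(\phi_0)+\frac{\kappa H^2G^2}{\beta^2}\,\mu^2. \tag{9}$$

*If $\mu=0$, then $\phi_t$ converges to a consensus $\phi_\infty$, and $\|\phi_\infty-\phi_0\|\le\sqrt{\kappa HP(\phi_0)}/(1-\alpha)$.*

*Proof.* See Appendix E. ∎

This gives the $\mathcal O(\mu^2)$ agreement of [1] with no confinement assumption and no geometric restriction on $\alpha$. The last statement shows that agents which nearly agree are not moved far by the process of agreeing.

## V. Convergence analyses

### A. Descent inequality

Fréchet means need not be unique here. As in [9], we therefore evaluate the global cost at every agent and add a disagreement term:

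$$U_t\triangleq\frac1K\sum_{k=1}^KJ(\phi_{k,t})-J^*+\frac{3L}{\varepsilon K}P(\phi_t).$$

If the agents start in agreement, $U_0$ is the initial optimality gap.

**Lemma 4.** *Under Assumptions 1–3, for every agent $j$ and every $\mu>0$,*

$$\mathbb E_tU_{t+1}\le U_t-\mu\|\nabla J(w_{j,t})\|^2-\frac LKP(\phi_t)+\frac{4\mu^2LG^2}{\beta\varepsilon}. \tag{10}$$

*Proof.* See Appendix F. ∎

### B. Convergence in general g-non-convex cases

**Theorem 3.** *Under Assumptions 1–3, for every initialization, agent $j$, step size $\mu>0$ and horizon $T$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(w_{j,t})\|^2\le\frac{U_0}{\mu T}+\frac{4\kappa HLG^2}{\beta^2}\,\mu. \tag{11}$$

*Proof.* Take expectations in (10), sum over $t$, and use $U_T\ge0$. ∎

The choice $\mu\propto T^{-1/2}$ gives the rate $\mathcal O(T^{-1/2})$ at every agent. On the low-rank quotient, (11) contains no geometric quantity beyond the absolute constant $\kappa=400$.

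### C. The network attains the centralized rate

The bound (11) shows no benefit from cooperation. The next theorem recovers that benefit in full.

**Theorem 4.** *Under Assumptions 1–3, for every $\eta\in(0,1)$ there are $\mu_0,C_0>0$, depending only on $\Gamma,C,\alpha,L,G,\eta$, with the following property. For every initialization, agent $j$, step size $0<\mu\le\mu_0$ and horizon $T$,*

$$\frac{1-\eta}T\sum_{t<T}\mathbb E\|\nabla J(w_{j,t})\|^2\le\frac{U_0+C_0\mu^2}{\mu T}+\Big(\frac{L\sigma^2}{2K}+\eta\Big)\mu. \tag{12}$$

*Proof.* See Appendix G. ∎

Letting $T\to\infty$ gives the steady-state bound $\mu L\sigma^2/(2K)+o(\mu)$. Alternatively, if $U_0,\sigma>0$, the choice $\mu=\sqrt{2KU_0/(L\sigma^2T)}$ gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(w_{j,t})\|^2\le(1+o(1))\sqrt{\frac{2LU_0\sigma^2}{KT}}\qquad(T\to\infty).$$

These are the leading terms, constants included, of the classical bounds for centralized stochastic gradient descent with $K$ samples per step and initial gap $U_0$ [25].

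The Euclidean proof of linear speedup uses the fact that averaging preserves the centroid. Near a singular point, the combination step can displace the centroid by as much as a gradient step does, so a direct perturbation argument fails. We instead magnify the iterates by $1/\mu$. Every limit is again a diffusion recursion, on the quotient by a stabilizer, and we bound the growth of its second moment by induction over stabilizers.

## VI. Example applications

### A. Distributed PCA and low-rank matrix completion

For principal component analysis (PCA), take $Q(X;x)=\frac14\|XX^T-xx^T\|^2$. For matrix completion, let $X$ stack two factors $X'$ and $X''$. For an observed entry $a$ at position $(i,j)$, take

$$Q=\tfrac12\big((X'X''^T)_{ij}-a\big)^2+\tfrac\gamma2\|X\|^2,\qquad\gamma>0.$$

Both losses are $O(r)$-invariant, and each alignment requires one $r\times r$ singular value decomposition.

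Suppose the data are bounded. For all large $\rho$, both losses satisfy $\langle\nabla Q,X\rangle\ge1$ when $\|X\|\ge\rho/2$. Choose such a $\rho$ so that the ball of radius $\rho$ contains the initial points, and let $G_\rho$ bound $\|\nabla Q\|$ on this ball. If $\mu\le\min\{\rho/(2G_\rho),2/G_\rho^2\}$, the adaptation step preserves the ball. The combination step preserves it by convexity.

We may therefore multiply $Q$ by a smooth radial cutoff without changing the iterates. With independent samples, Assumptions 2 and 3 then hold, and Theorems 2–4 apply with $\kappa=400$. The rank $r$ may be overestimated.

Averaging the factors without alignment is a different algorithm, which depends on the chosen representatives. It averages $X$ and $-X$ to zero although they describe the same matrix.

### B. Gaussian measures and permutation symmetries

For $r=m$, the distance (3) is the Wasserstein distance between centered Gaussian measures. With $\mu=0$ and $\alpha=1/2$, Theorem 2 reduces $P$ by a factor $\eta$ in $\lceil1600H\log(1/\eta)\rceil$ rounds. This holds in every dimension, and the covariances may be singular.

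When $\Gamma$ permutes blocks of coordinates, (4) is a decentralized form of matched averaging [15]. The theorems then cover mixture models and neural networks whose losses satisfy Assumptions 2 and 3.

## VII. Sharpness examples

**Example 1 (The spectral gap does not determine the rate).** Take $m=2$ and $r=1$, so that $\Gamma=\{\pm I\}$. Let $K\ge3$ be odd, $c_{\ell k}=1/K$ and $\mu=0$. Then $\lambda=0$ and $H=2K$.

Place one agent at $(0,z)$ and $(K-1)/2$ agents at each of $(x,\pm y)$, where $0<y\le x/2$ and $0<z\le x$. All alignments are unique. One step gives a configuration of the same form, with

$$x'=\Big(1-\frac\alpha K\Big)x,\qquad y'=(1-\alpha)y+\frac{\alpha z}K,\qquad z'=z+\alpha\frac{K-1}K(y-z).$$

Since $K\ge3$, the inequalities on $x,y,z$ persist. Hence $P(\phi_t)\ge\frac23x^2(1-\alpha/K)^{2t}$. Agreement needs order $H$ steps although the spectral gap is one.

**Example 2 (Rings, and dependence on the group).** Let $\Gamma$ consist of the rotations of $\mathbb C$ by multiples of $2\pi/N$. On a ring of $K\ge3$ agents with weights $1/3$, let $\phi_k=e^{2\pi ik/(NK)}$. Then

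$$\mathcal L\phi=\omega\phi,\qquad\omega=\tfrac23\Big(1-\cos\frac{2\pi}{NK}\Big).$$

For $N=2$, $\omega$ has the order $K^{-2}$ of $1/H$, so Theorem 1(ii) is sharp on rings up to a constant.

Now fix $K=3$. Then $\kappa$ must grow at least like $N^2$. Give all agents one radial cost satisfying Assumption 2, with $\nabla J(w)=-w$ on the unit circle, and use exact gradients. If $(1+\mu)(1-\alpha\omega)=1$, then $w_k=e^{2\pi ik/(3N)}$ is a fixed point of (4) with $\|\nabla J(w_k)\|=1$. This $\mu$ tends to zero as $N\to\infty$. So Theorems 3 and 4 cannot hold uniformly over all groups.

**Example 3 (The geometry matters).** The matrix completion experiment in [1] uses the embedded geometry with the orthographic retraction, outside the assumptions of that paper. There a residual can really occur.

Take rank-one $2\times2$ matrices, $K=2$, $c_{\ell k}=1/2$ and $J_k(A)=\frac12\|A-2e_ke_k^T\|^2$. Start from $A_k=s\,e_ke_k^T$ with $s>0$, and let $\mu<1$. Adaptation maps $s$ to $s+\mu(2-s)$. Each agent's matrix is normal to the manifold at the other's, so combination multiplies $s$ by $1-\alpha/2$. Thus $s$ converges to a value of order $\mu$. The Riemannian gradient of $J$ at $A_k$ has norm $|1-s|$, so its limiting norm tends to one as $\mu\to0$. Theorem 3 excludes this behavior in the quotient geometry.

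## VIII. Conclusion

On Euclidean quotients, Riemannian diffusion adaptation needs neither bounded curvature nor confined iterates. It reaches agreement linearly from every initialization and matches the centralized stationarity bound to first order in the step size.

The guarantees are first order, so they do not exclude saddle points, including rank-deficient ones. The threshold $\mu_0$, and the constant $\kappa$ for general groups, come from compactness arguments and are not explicit. Quantifying them remains open.

## Appendix A: Proof of Lemma 2

We use induction on $q(V,\Gamma)\triangleq\dim V-\dim V^\Gamma$, over all pairs $(V,\Gamma)$. Write $z^\perp$ for the component of $z$ orthogonal to $V^\Gamma$. If $z_n^\perp$ has a bounded subsequence, take $y_n=z_n-z_n^\perp$ and $\Gamma'=\Gamma$. This covers $q=0$.

Otherwise, assume that $\|z_n^\perp\|\to\infty$ and $z_n^\perp/\|z_n^\perp\|\to v$. Move $z_n$ to a point of its orbit that maximizes $\langle\cdot,v\rangle$. The directions still converge to $v$, and now

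$$z_n\in V_1\triangleq V\cap(\mathfrak gv)^\perp.$$

The space $V_1$ is $\Gamma_v$-invariant, and its fixed vectors include $V^\Gamma$ and $v$. Hence $q(V_1,\Gamma_v)<q(V,\Gamma)$. Induction gives $y_n\in V_1$ and $\Gamma'\subseteq\Gamma_v$ with the required properties relative to $\Gamma_v$. With $t_n=\|y_n^\perp\|$, we have $t_n\to\infty$ and $y_n^\perp/t_n\to v$.

It remains to pass from $\Gamma_v$ to $\Gamma$. Fix $\rho$, and take any $g_n\in\Gamma$ with $a_n\triangleq\|g_ny_n-y_n\|\le\rho$. Then $g_nv\to v$. So, for large $n$, we can write $g_n=e^{\xi_n}h_n$, where $h_n\in\Gamma_v$ and $\xi_n\to0$ lies in a fixed complement of the Lie algebra of $\Gamma_v$. On that complement, $\|\xi v\|\ge c\|\xi\|$ for some $c>0$. Now

$$g_ny_n-y_n=t_n\big(\xi_nv+o(1)\|\xi_n\|\big)+(h_ny_n-y_n).$$

The last term lies in $V_1$, so it is orthogonal to $\xi_nv$. It follows that $t_n\|\xi_n\|=\mathcal O(a_n)$, and then that $\|h_ny_n-y_n\|=\mathcal O(a_n)$.

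Regularity relative to $\Gamma_v$ gives $h_n=e^{\xi_n'}h_n'$ with $h_n'\in\Gamma'$ and $\|\xi'_n\|\le o(1)a_n$. Therefore $g_n=e^{\xi_n''}h_n'$ with $\|\xi_n''\|\le o(1)a_n$. The sequence $g_n$ was arbitrary, so $y_n$ is $\rho$-regular for all large $n$. The case $a_n=0$ shows that $\Gamma_{y_n}=\Gamma'$ for large $n$. ∎

## Appendix B: Proof of Lemma 3

(i) Put $\delta=y+u-g(y+u')$ and $a=gy-y=u-gu'-\delta$. Then $\|\delta\|\le2D$ and $\|a\|\le4D$. So $g=e^\xi h$ with $h\in\Gamma_y$ and $\|\xi\|\le\|a\|/\rho\le1/5$.

From $a=\int_0^1e^{s\xi}\xi y\,ds$ we get $\|a\|\le\|\xi y\|$ and $\|a-\xi y\|\le\|\xi y\|/10$. Hence

$$0.9\,\|a\|\,\|\xi y\|\le\langle a,\xi y\rangle=\langle u-gu'-\delta,\xi y\rangle.$$

The projector $\Pi$ commutes with $h$, and $\delta$ is horizontal at $y+u$. Therefore

$$\begin{aligned}|\langle u,\xi y\rangle|&\le\|\Pi u\|\,\|\xi y\|,\\ |\langle gu',\xi y\rangle|&\le(\|\Pi u'\|+D\|\xi\|)\,\|\xi y\|\le(\|\Pi u'\|+\|a\|/20)\,\|\xi y\|,\\ |\langle\delta,\xi y\rangle|&=|\langle\delta,\xi u\rangle|\le(D/\rho)\|\delta\|\,\|\xi y\|.\end{aligned}$$

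If $\xi y=0$, then $a=0$. Otherwise, divide by $\|\xi y\|$ to obtain (i).

(ii) Write $\Pi v=\zeta y$ with $\zeta\in\mathfrak g$. For small $s>0$, regularity gives $e^{s\zeta}y=e^{\xi_s}y$ with $\|\xi_s\|\le s\|\zeta y\|/\rho$. A limit point $\xi$ of $\xi_s/s$ as $s\to0$ satisfies $\xi y=\Pi v$ and $\|\xi\|\le\|\Pi v\|/\rho$. Then

$$\|\Pi v\|^2=\langle v,\xi y\rangle=-\langle v,\xi u\rangle\le(D/\rho)\|v\|\,\|\Pi v\|.\qquad∎$$

## Appendix C: Proof of Theorem 1(i)

There is a constant $D_0$ such that, for every $z\in\mathbb R^p$, there are $D\in[1,D_0]$ and a $20D$-regular point $y$ with $d(z,y)\le D-1$. Indeed, points $z_n$ for which this fails with $D_0=n$ would contradict Lemma 2.

Both sides of (7) are quadratic under scaling, so we may assume that $RP(\phi)=1$. Choose $D$ and $y$ for $z=\phi_1$. Align every $\phi_k$ to $y$, and transform the $g_{k\ell}$ accordingly. This changes neither side of (7). The vectors $u_k=\phi_k-y$ satisfy $\Pi u_k=0$, and $\|u_k\|\le D$ by Lemma 1.

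Let $\delta_{k\ell}=\phi_k-g_{k\ell}\phi_\ell$. Lemma 3(i) gives $\|g_{k\ell}y-y\|\le\|\delta_{k\ell}\|/10$. By (6),

$$\langle\mathcal L\phi,u\rangle=\sum_{k<\ell}c_{\ell k}\langle\delta_{k\ell},\ \delta_{k\ell}+g_{k\ell}y-y\rangle\ge0.9\,P(\phi).$$

Also $\|u\|^2\le KD_0^2=D_0^2HP(\phi)$. The Cauchy–Schwarz inequality gives (7) with $\kappa=2D_0^2$. ∎

## Appendix D: Proof of Theorem 1(ii)

Write $X_k\in\mathbb R^{m\times r}$ for $\phi_k$, and let $X_\ell O_{k\ell}$ be aligned to $X_k$, with $O_{\ell k}=O_{k\ell}^T$.

A *field* $Y$ assigns a matrix with $r$ columns to each agent. On an edge $e=(k,\ell)$, its difference is $\partial Y=Y_k-Y_\ell O_{k\ell}$. For an ordinary matrix-valued function, written in lower case, $\partial u=u_k-u_\ell$. In both cases, $[\,\cdot\,]^2=\sum_ec_e\|\partial\,\cdot\,\|^2$, with each edge counted once. The matrix form of (6) is

$$\sum_ec_e\,\partial Y\,\partial Z^T=\sum_k(\mathcal LY)_kZ_k^T. \tag{13}$$

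Put $F=\mathcal LX$ and $\chi=\sqrt H\|F\|$. Since $P=[X]^2$, we must show that $[X]\le20\chi$.

**Step 1: Two resistance inequalities.** Suppose that $u_1=0$. Applying (5) to the entries of $ua$, for each vector $a$, gives $u_k^Tu_k\preceq R\sum_ec_e\,\partial u^T\partial u$. Consequently,

$$\sum_k\|u_k\|^2\le H[u]^2, \tag{14}$$

and, for any choice of endpoints $k(e)$,

$$\sum_ec_eA_eA_e^T\preceq\vartheta I\quad\Longrightarrow\quad\sum_ec_e\|u_{k(e)}A_e\|^2\le R\vartheta\,[u]^2. \tag{15}$$

Inequality (14) also holds for a field with $Y_1=0$, by applying it to $k\mapsto\|Y_k\|$.

**Step 2: A harmonic frame.** Let $M$ be the $r\times r$ field with $M_1=I$ and $(\mathcal LM)_k=0$ for $k\ne1$. It exists and is unique by (14). The maximum principle gives $\|M_k\|_{\rm op}\le1$.

Put $\Lambda=\sum_ec_e\,\partial M\,\partial M^T$. By (13), $\Lambda=(\mathcal LM)_1$ and $X_1\Lambda=\sum_kF_kM_k^T$. Thus $\|X_1\Lambda\|^2\le K\|F\|^2$.

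Let $\theta=1/(25R)$. Let the rows of $E$ be an orthonormal basis for the eigenspaces of $\Lambda$ with eigenvalue at most $\theta$. Define

$$N=EM,\qquad X'=X-X_1E^TN=(X-X_1M)+X_1(I-E^TE)M.$$

The first summand vanishes at agent 1 and has Laplacian $F$ elsewhere. By (13) and (14), it satisfies $[\,\cdot\,]\le\chi$. The second satisfies $[\,\cdot\,]^2\le\|X_1\Lambda\|^2/\theta\le25\chi^2$. Their cross term vanishes by (13), so

$$[X']\le\sqrt{26}\,\chi\le5.1\chi. \tag{16}$$

If $E$ is empty, then $X'=X$ and we are done.

Otherwise, $\sum_ec_e\,\partial N\,\partial N^T\preceq\theta I$. For a unit row vector $a$, apply (5) to $k\mapsto\|aN_k\|$, which equals one at agent 1. This gives $\|aN_k\|\ge4/5$. Hence $\gamma_k\triangleq N_kN_k^T$ satisfies

$$\tfrac{16}{25}I\preceq\gamma_k\preceq I. \tag{17}$$

**Step 3: Coordinates in the frame vary slowly.** Let $Y$ be any field, and put $u_k=Y_kN_k^T$. On an edge,

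$$\partial u=\partial Y\,N_k^T+Y_k\,\partial N^T-\partial Y\,\partial N^T.$$

Let $\tilde u_k=u_k-u_1$. Summing by parts and using $(\mathcal LN)_k=0$ for $k\neq1$, we obtain

$$[u]^2=\sum_{k\ne1}\langle(\mathcal LY)_kN_k^T,\tilde u_k\rangle-\sum_{k,\ell}c_{\ell k}\langle\partial Y,\tilde u_k\,\partial N\rangle.$$

Apply (14) to the first sum, and (15) to each of the two orientations in the second. Since $\sqrt{R\theta}=1/5$,

$$[YN^T]\le\Big(H\sum_{k\ne1}\|(\mathcal LY)_k\|^2\Big)^{1/2}+\tfrac25[Y].$$

We use this for $Y=X$, for $Y=X'$, and for $Y=aN$ with $a$ any row vector. Writing from now on $u=XN^T$ and $u'=X'N^T$, we get

$$[u]\le\chi+\tfrac25[X],\qquad[u']\le3.04\chi,\qquad\sum_ec_e\,\partial\gamma\,\partial\gamma^T\preceq\tfrac4{25}\theta I. \tag{18}$$

**Step 4: An orthogonal decomposition.** Define, agent by agent,

$$v=u\gamma^{-1},\qquad v'=u'\gamma^{-1}=v-X_1E^T,\qquad W=X-vN=X'-v'N.$$

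Then $v'_1=0$ and $\partial u'=v'_k\,\partial\gamma+\partial v\,\gamma_\ell$. By (15), (17) and (18),

$$\tfrac{16}{25}[v]\le[u']+\tfrac2{25}[v].$$

Similarly, $\partial(v'N)=v'_k\,\partial N+\partial v\,N_\ell O_{k\ell}$ gives $[W]\le[X']+\frac65[v]$. With (16) and (18),

$$[v]\le5.5\chi,\qquad[W]\le12\chi. \tag{19}$$

Since $W_kN_k^T=0$, we also have

$$X_kX_k^T=v_k\gamma_kv_k^T+W_kW_k^T. \tag{20}$$

**Step 5: Optimality of the alignments.** The norm $\|Y^TZ\|_*$ depends only on $YY^T$ and $ZZ^T$. By (3), it follows that $d(X_k,X_\ell)\le\|Y-Z\|$ for any matrices of equal size with $YY^T=X_kX_k^T$ and $ZZ^T=X_\ell X_\ell^T$.

Fix an edge, and put $\gamma(s)=\gamma_k-s\,\partial\gamma$ for $s\in[0,1]$. Solve

$$\dot A=-\tfrac12\,\partial\gamma\,\gamma(s)^{-1}A,\qquad A(0)=N_k.$$

Then $A(s)A(s)^T=\gamma(s)$, since both sides solve the same linear initial value problem. In particular, $\|\gamma(s)^{-1}A(s)\|_{\rm op}\le5/4$ and $\|A(1)\|_{\rm op}\le1$. Using $v_k\,\partial\gamma=\partial u-\partial v\,\gamma_\ell$, we find

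$$\|v_kA(0)-v_\ell A(1)\|\le\tfrac58\|v_k\,\partial\gamma\|+\|\partial v\|\le\tfrac58\|\partial u\|+\tfrac{13}8\|\partial v\|.$$

By (20), we may take the block matrices $Y=(v_kA(0),\,W_k)$ and $Z=(v_\ell A(1),\,W_\ell O_{k\ell})$. Summing over the edges and using (18) and (19),

$$[X]^2=P\le\big(\tfrac58[u]+\tfrac{13}8[v]\big)^2+[W]^2\le\big(10\chi+\tfrac14[X]\big)^2+144\chi^2.$$

If $[X]>20\chi$, the right side is at most $(\frac9{16}+\frac9{25})[X]^2<[X]^2$, a contradiction. ∎

## Appendix E: Proof of Theorem 2

Let $\mathcal L$ be the Laplacian at time $t$, let $F=\mathcal L\phi_t$, and let $h$ stack the stochastic gradients. From $P(\psi)\le\langle\mathcal L\psi,\psi\rangle$ and $\mathcal L\preceq2I$,

$$P(w_t)\le P(\phi_t)-2\beta\|F\|^2. \tag{21}$$

In the same way, since $\phi_{t+1}=\phi_t-\alpha F-\mu h$,

$$\begin{aligned}P(\phi_{t+1})&\le P(\phi_t)-2\beta\|F\|^2-2\mu(1-2\alpha)\langle F,h\rangle+2\mu^2\|h\|^2\\&\le P(\phi_t)-\beta\|F\|^2+\mu^2\|h\|^2/\beta.\end{aligned}$$

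The second line uses Young's inequality and $(1-2\alpha)^2=1-4\beta$. Now (7) gives (8). Iterating and applying Lemma 1 gives (9).

If $\mu=0$, then (21) and (7) give

$$\sqrt{P(\phi_t)}-\sqrt{P(\phi_{t+1})}\ge\frac{\beta\|F\|}{\sqrt{\kappa H}}=\frac{1-\alpha}{\sqrt{\kappa H}}\,\|\phi_{t+1}-\phi_t\|.$$

Summing over $t$ proves the last statement. ∎

## Appendix F: Proof of Lemma 4

Drop the index $t$ and write $P=P(\phi)$. The point $w_k$ is the $\tilde c$-weighted mean of the points $g_{k\ell}\phi_\ell$. Expand $J$ about $w_k$, and bound the variance of these points by their second moment about $\phi_k$. By invariance of $J$,

$$J(w_k)\le\sum_\ell\tilde c_{\ell k}\Big(J(\phi_\ell)+\frac L2d^2(\phi_k,\phi_\ell)\Big). \tag{22}$$

So the combination step increases the network average of $J$ by at most $LP/K$.

For the adaptation step,

$$\mathbb E_tJ(\phi_{k,t+1})\le J(w_k)-\mu\langle\nabla J(w_k),\nabla J_k(w_k)\rangle+\tfrac12\mu^2LG^2.$$

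The inner product is invariant, so we may align each $w_k$ to $w_j$. Then $\|w_k-w_j\|\le\sqrt{RP}$ by Lemma 1 and (8). Hence

$$\frac1K\sum_k\langle\nabla J(w_k),\nabla J_k(w_k)\rangle\ge\|\nabla J(w_j)\|^2-2LG\sqrt{RP}.$$

Also $2\mu LG\sqrt{RP}\le LP/K+\mu^2LG^2H$. The conditional expected change of the network average of $J$ over one iteration is therefore at most

$$-\mu\|\nabla J(w_j)\|^2+2LP/K+\mu^2LG^2(H+\tfrac12).$$

Add $3L/(\varepsilon K)$ times the recursion in (8), and use $H+\frac12\le1/(\beta\varepsilon)$. ∎

## Appendix G: Proof of Theorem 4

### 1) Windows of variable length

We use an elementary state-dependent drift criterion, in the spirit of [24].

**Lemma 5.** *Let $S_t$ be adapted and integrable, and let $c\ge0$. Suppose that, almost surely and for all $t$,*

$$\mathbb E_t[S_{t+1}-S_t]\le c,\qquad\min_{1\le\tau\le n_0}\mathbb E_t[S_{t+\tau}-S_t]\le0.$$

*Then $\mathbb E[S_T-S_0]\le n_0c$ for all $T$.*

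*Proof.* We show that $\mathbb E_t[S_T-S_t]\le n_0c$ by backward induction on $t$. Let $\tau$ be the first index attaining the minimum, which is known at time $t$. Where $t+\tau\le T$, use the induction hypothesis at $t+\tau$. Elsewhere $T-t<n_0$, and the one-step bound suffices. ∎

### 2) A class of processes closed under magnification

Fix the weights $\tilde c_{\ell k}$ and a number $B>0$. Let $\Gamma$ be any closed subgroup of $O(p)$ and $V$ an invariant subspace. A *process on $(V,\Gamma)$* consists of adapted sequences $\phi_{k,t},w_{k,t},b_{k,t}\in V$ and $g_{k\ell,t}\in\Gamma$, with $\phi_0$ deterministic, such that:

- **(P1)** $g_{k\ell,t}$ aligns $\phi_{\ell,t}$ to $\phi_{k,t}$, we have $d(\phi_{k,t},\phi_{\ell,t})\le B$, and $w_{k,t}=\sum_\ell\tilde c_{\ell k}\,g_{k\ell,t}\phi_{\ell,t}$.
- **(P2)** The increment $\Delta_{k,t}=\phi_{k,t+1}-w_{k,t}$ is horizontal at $w_{k,t}$, has norm at most $B$, and has conditional mean $b_{k,t}$. The increments of different agents have zero conditional cross-covariance.

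Conditioning on the past and shifting time gives another process, almost surely. A process is *balanced* if $b_{k,t}\in V^\Gamma$ and $\sum_kb_{k,t}=0$. Define

$$m_\tau=\frac1K\sum_k\mathbb E\|\phi_{k,\tau}\|^2,\qquad\nu_\tau=\frac1{K^2}\sum_{t<\tau}\sum_k\mathbb E\|\Delta_{k,t}-b_{k,t}\|^2\le B^2\tau.$$

A *test function* is an invariant function on $V$ with 1-Lipschitz gradient. We write $\bar f_t=\frac1K\sum_kf(\phi_{k,t})$ and $\bar b_t=\frac1K\sum_kb_{k,t}$.

**Lemma 6.** *For every $(V,\Gamma)$ and $\eta>0$ there is a constant $C_\eta$ such that every balanced process satisfies*

$$m_\tau\le2m_0+\nu_\tau+\eta\tau+C_\eta\quad\text{for all }\tau.$$

The factor $K^{-2}$ in $\nu_\tau$ is the source of the speedup. We prove Lemma 6 by induction, using the following consequence of it.

**Lemma 7.** *Consider a sequence of processes on $(V,\Gamma)$ and test functions $f_n$, indexed by $n$. Pass to the subsequence, points $y_n$ and group $\Gamma'$ given by Lemma 2 for $z_n=\phi_{1,0}$. Apply one fixed group element to each agent's trajectory so that $\phi_{k,0}$ is aligned to $y_n$. Assume that:*

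*(a) Lemma 6 holds for $(V,\Gamma')$;*

*(b) $b_{k,t}=\nabla\psi_{k,n}(w_{k,t})$, where the $\psi_{k,n}$ are invariant, the Lipschitz constants of their gradients tend to zero, and $\sum_k\nabla\psi_{k,n}(y_n)\to0$.*

*Then, for every $\eta>0$ and all sufficiently large $\tau$,*

$$\limsup_{n\to\infty}\Big\{\mathbb E\bar f_\tau-\bar f_0-\sum_{t<\tau}\mathbb E\langle\nabla f_n(y_n),\bar b_t\rangle-\frac{\nu_\tau}2\Big\}\le\eta\tau. \tag{23}$$

*Proof.* We suppress $n$. Put $u_{k,t}=\phi_{k,t}-y$. There is a constant $D$, independent of $n$ and $t$, with $\|u_{k,t}\|\le D+2Bt$. The $o(1)$ terms below are uniform over sample paths for fixed $t$.

*The alignments almost fix $y$.* We claim that

$$\Pi u_{k,t}\to0,\qquad g_{k\ell,t}\,y-y\to0,\qquad\operatorname{dist}(g_{k\ell,t},\Gamma')\to0. \tag{24}$$

The first statement holds at $t=0$. At any $t$, it implies the second by Lemma 3(i), and then the third by regularity. Since

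$$w_{k,t}-y=\sum_\ell\tilde c_{\ell k}\,(g_{k\ell,t}u_{\ell,t}+g_{k\ell,t}y-y)$$

and $\Pi$ commutes with $\Gamma'$, we get $\Pi(w_{k,t}-y)\to0$. Lemma 3(ii) gives $\Pi\Delta_{k,t}\to0$. This proves the first statement at $t+1$.

*The linear term.* Although $\nabla f(y)$ may be unbounded in $n$, invariance and smoothness give, for all $g\in\Gamma$,

$$|\langle\nabla f(y),gy-y\rangle|\le\tfrac12\|gy-y\|^2,\qquad\|g^{-1}\nabla f(y)-\nabla f(y)\|\le\|gy-y\|.$$

With (24), these imply $\langle\nabla f(y),g_{k\ell,t}\phi_{\ell,t}-\phi_{\ell,t}\rangle\to0$. The weights are doubly stochastic, so each combination step changes $\sum_k\langle\nabla f(y),\phi_{k,t}\rangle$ by $o(1)$. Expanding $f$ about $y$ at times $0$ and $\tau$ yields

$$\mathbb E\bar f_\tau-\bar f_0\le\sum_{t<\tau}\mathbb E\langle\nabla f(y),\bar b_t\rangle+\frac1{2K}\sum_k\mathbb E\|u_{k,\tau}\|^2+\frac{D^2}2+o(1). \tag{25}$$

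*The quadratic term.* The trajectories $(u_{k,t},\,w_{k,t}-y,\,b_{k,t},\,g_{k\ell,t})$ lie in a fixed compact product space. So every subsequence of their laws has a weakly convergent subsequence. We check that each limit, with its natural filtration, is a balanced process on $(V,\Gamma')$.

By (24), the limiting alignments lie in $\Gamma'$ and the combination rule holds. For $h\in\Gamma'$,

$$\|u_k-g_{k\ell}u_\ell\|=d(\phi_k,\phi_\ell)+o(1)\le\min\{B,\|u_k-hu_\ell\|\}+o(1).$$

This proves (P1). Horizontality passes to the limit because $\xi y=0$ for $\xi$ in the Lie algebra of $\Gamma'$. The conditional moment identities pass to the limit by testing against continuous functions of the past. This proves (P2). Finally, (b) gives $b_{k,t}=\nabla\psi_k(y)+o(1)$, and $\nabla\psi_k(y)$ is fixed by $\Gamma'$. So the limit is balanced.

By (a), with $C_\eta$ independent of the limit and of $\tau$,

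$$\limsup_n\Big\{\frac1K\sum_k\mathbb E\|u_{k,\tau}\|^2-\nu_\tau\Big\}\le2D^2+\eta\tau+C_\eta.$$

Together with (25), this proves (23) whenever $\eta\tau\ge3D^2+C_\eta$. ∎

*Proof of Lemma 6.* We use induction on $q(V,\Gamma)$, and may assume $\eta\le1$.

Split the process into its components in $V^\Gamma$ and in the orthogonal complement. Both $m_\tau$ and $\nu_\tau$ split additively. In $V^\Gamma$, the network average is a martingale whose second moment grows by the corresponding part of $\nu_\tau$. The agents' variance about this average is at most $B^2$. So the lemma holds for this component, which settles $q=0$. The other component is a process with $b=0$, because the alignments depend only on it. We may thus assume that $V^\Gamma=\{0\}$ and $b=0$.

We claim that there is an $n_0$ such that, for every such process with $\|\phi_{1,0}\|\ge n_0$ and every test function $f$,

$$\mathbb E\bar f_\tau\le\bar f_0+\nu_\tau/2+\eta\tau\quad\text{for some }1\le\tau\le n_0. \tag{26}$$

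Otherwise, take a counterexample for each $n_0=n$ and apply Lemma 2. Then $\|y_n\|\to\infty$, so $\Gamma'$ fixes a nonzero vector of $V$, and $q(V,\Gamma')<q(V,\Gamma)$. By induction, Lemma 7 applies with $\psi_{k,n}=0$. Using it with $\eta/2$ gives a contradiction.

Now choose the test function $f(x)=\frac12(\|x\|-n_0-2B)_+^2$. If $\|\phi_{1,0}\|<n_0$, then $\bar f_1=0$, so (26) holds with $\tau=1$. Thus (26) holds from every state. The argument for (22), followed by smoothness along the increments, also gives $\mathbb E_t\bar f_{t+1}\le\bar f_t+B^2$. Apply Lemma 5 to

$$S_t=\bar f_t-\frac1{2K^2}\sum_{i<t}\sum_k\|\Delta_{k,i}\|^2-\eta t.$$

This yields $2\,\mathbb E\bar f_\tau\le m_0+\nu_\tau+2\eta\tau+2n_0B^2$ for all $\tau$. Finally,

$$\|x\|^2\le2(1+\eta)f(x)+(1+\eta^{-1})(n_0+2B)^2.$$

Hence $m_\tau\le2m_0+\nu_\tau+\eta(B^2+4)\tau+C_\eta$. Rescaling $\eta$ completes the induction. ∎

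### 3) Completion of the proof

Return to the algorithm (4). Put $c_1=4G^2/(\beta\varepsilon)$ and

$$S_t=U_t+(1-\eta)\mu\sum_{i<t}\|\nabla J(w_{j,i})\|^2-t\mu^2\Big(\frac{L\sigma^2}{2K}+\eta\Big).$$

By (10), $\mathbb E_t[S_{t+1}-S_t]\le c_1L\mu^2$. Moreover, this conditional expectation is nonpositive unless

$$P(\phi_t)\le c_1K\mu^2\qquad\text{and}\qquad\|\nabla J(w_{j,t})\|^2\le c_1L\mu/\eta. \tag{27}$$

We claim that there is an $n_0$ such that, whenever $\mu\le1/n_0$ and (27) holds, $\mathbb E_t[S_{t+\tau}-S_t]\le0$ for some $1\le\tau\le n_0$.

Suppose not. Choose a counterexample for each $n_0=n$, allowing the costs and the noise laws to vary. Condition on the past and shift time so that (27) holds at $t=0$. Along this sequence, $\mu\to0$.

By (8), the first inequality in (27) holds at all later times. By Lemma 1, the iterates divided by $\mu$ therefore form a process on $(\mathbb R^p,\Gamma)$ with $B=\sqrt{c_1H}\ge G$. It satisfies $\nu_\tau\le\tau\sigma^2/K$. Take $y_n$ and the representatives as in Lemma 7, and set

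$$\psi_{k,n}(x)=-\frac{J_k(\mu x)}\mu,\qquad f_n(x)=\frac{J(\mu x)}{L\mu^2}.$$

For fixed $t$, every $w_{k,t}$ is within $\mathcal O(\mu)$ of $\mu y_n$. By (27), $\nabla J(\mu y_n)=\mathcal O(\sqrt\mu)$. The gradients of the $\psi_{k,n}$ are $\mu L$-Lipschitz. Thus hypothesis (b) holds, and hypothesis (a) holds by Lemma 6. Furthermore,

$$\begin{aligned}\langle\nabla f_n(y_n),\bar b_t\rangle&=-\frac1{L\mu}\Big\langle\nabla J(\mu y_n),\frac1K\sum_k\nabla J_k(w_{k,t})\Big\rangle\\&=-\frac{\|\nabla J(w_{j,t})\|^2}{L\mu}+\mathcal O(\sqrt\mu).\end{aligned}$$

Apply (23) with $\eta/(2L)$ in place of $\eta$, and multiply by $L$. The disagreement term of $U_\tau$ is at most $3c_1L\mu^2/\varepsilon$. We obtain, for all large $\tau$,

$$\limsup_n\ \mu^{-2}\,\mathbb E[S_\tau-S_0]\le\frac{3c_1L}\varepsilon-\frac{\eta\tau}2.$$

The right side is negative for large $\tau$. This contradicts the choice of the sequence and proves the claim.

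Lemma 5 now gives $\mathbb ES_T\le U_0+n_0c_1L\mu^2$. Since $U_T\ge0$, this is (12) with $\mu_0=1/n_0$ and $C_0=n_0c_1L$. ∎

## References

[1] X. Wang, R. Borsoi, C. Richard, and A. H. Sayed, "Distributed Riemannian optimization in geodesically non-convex environments," arXiv:2512.04915.

[2] X. Wang, R. Borsoi, C. Richard, and A. H. Sayed, "Riemannian diffusion adaptation for distributed optimization on manifolds," *ICML*, 2025.

[3] J. Chen and A. H. Sayed, "Diffusion adaptation strategies for distributed optimization and learning over networks," *IEEE Trans. Signal Process.*, 2012.

[4] X. Lian et al., "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," *NeurIPS*, 2017.

[5] R. Tron, B. Afsari, and R. Vidal, "Riemannian consensus for manifolds with bounded curvature," *IEEE Trans. Autom. Control*, 2013.

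[6] J. Markdahl, "Synchronization on Riemannian manifolds: Multiply connected implies multistable," arXiv:1906.07452.

[7] E. Sahinoglu and S. Shahrampour, "Decentralized online Riemannian optimization beyond Hadamard manifolds," arXiv:2509.07779.

[8] D. T. Nguyen and C. A. Uribe, "On the finite-time analysis of intrinsic decentralized Riemannian optimization," arXiv:2612.47449.

[9] E. Sahinoglu, Z. Cai, and S. Shahrampour, "Hybrid Riemannian gradient tracking for decentralized geodesically convex optimization," arXiv:2612.38385.

[10] Z. Cai, E. Sahinoglu, and S. Shahrampour, "Curvature-independent regret bounds for distributed online optimization on Hadamard manifolds," arXiv:2609.13646.

[11] A. N. Bishop and A. Doucet, "Network consensus in the Wasserstein metric space of probability measures," arXiv:1404.0145.

[12] P. Cisneros-Velarde and F. Bullo, "Distributed Wasserstein barycenters via displacement interpolation," *IEEE Trans. Control Netw. Syst.*, 2023.

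[13] P. Jung and Y. M. Jung, "Network consensus in the Wasserstein space of probability measures defined on multi-dimensional Euclidean spaces," arXiv:2509.25895.

[14] J. M. Altschuler, S. Chewi, P. Gerber, and A. J. Stromme, "Averaging on the Bures–Wasserstein manifold: Dimension-free convergence of gradient descent," *NeurIPS*, 2021.

[15] H. Wang, M. Yurochkin, Y. Sun, D. Papailiopoulos, and Y. Khazaeni, "Federated learning with matched averaging," *ICLR*, 2020.

[16] H. Zhang, D. Kim, S. Cha, and H. Vikalo, "FedRot-LoRA: Mitigating rotational misalignment in federated LoRA," arXiv:2602.23638.

[17] E. Massart and P.-A. Absil, "Quotient geometry with simple geodesics for the manifold of fixed-rank positive-semidefinite matrices," *SIAM J. Matrix Anal. Appl.*, 2020.

[18] E. Massart, J. M. Hendrickx, and P.-A. Absil, "Curvature of the manifold of fixed-rank positive-semidefinite matrices endowed with the Bures–Wasserstein metric," *Geometric Science of Information*, 2019.

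[19] R. Bhatia, T. Jain, and Y. Lim, "On the Bures–Wasserstein distance between positive definite matrices," *Expo. Math.*, 2019.

[20] A. Singer and H.-T. Wu, "Vector diffusion maps and the connection Laplacian," *Comm. Pure Appl. Math.*, 2012.

[21] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[22] G. E. Bredon, *Introduction to Compact Transformation Groups*. Academic Press, 1972.

[23] S. Eriksson-Bique, "Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds," *Geom. Topol.*, 2018.

[24] S. P. Meyn and R. L. Tweedie, "State-dependent criteria for convergence of Markov chains," *Ann. Appl. Probab.*, 1994.

[25] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.
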